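\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\naturals}{\mathbb{N}}
\newcommand{\Gr}[1]{\mathsf{#1}}
\newcommand{\CGr}[1]{\overline{\mathsf{#1}}}
\newcommand{\VO}{\mathsf{VO}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Strongly Regular Graphs with an Exact Shannon Capacity Strictly between
the Independence Number and the Lov\'{a}sz $\theta$-Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the Shannon capacity of an infinite family of strongly regular graphs
for which it equals neither the independence number nor the Lov\'{a}sz
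$\theta$-function. For every $d \geq 25$, the non-orthogonality graph on the unit
points of a $d$-dimensional quadratic space over $\F_3$ with non-square discriminant
has independence number $d-1$ and capacity exactly $d$, while its $\theta$-function is
exponential in $d$. This is a case of a theorem on finite orthogonal (odd
characteristic), unitary and symplectic spaces. The non-orthogonality graph on the
nondegenerate $t$-dimensional subspaces of one isometry type in a $d$-dimensional space
has capacity exactly $d/t$, provided that the characteristic does not divide the reduced
denominator of $d/t$, and that $d/t$ is large in terms of these two numbers. This gives
vertex-transitive graphs with non-integer rational capacity, and the exact growth rate
of the chromatic numbers of their strong powers. For the polar and affine polar graphs
of quadratic forms over $\F_2$, the capacity is found up to an additive error that
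vanishes as the dimension grows. Finally, the capacity of the complement of the
Schl\"{a}fli graph, known since 1979 to lie between 6 and 7, is shown to be strictly
larger than~6. Its exact value remains open.
\end{abstract}

\section{Introduction}
\label{sec: introduction}

The Shannon capacity $\Theta(\Gr{G})$ of a graph $\Gr{G}$ measures how much information
can be sent without error over a channel whose confusion graph is $\Gr{G}$
\cite{Shannon56}. It is at least the independence number $\alpha(\Gr{G})$. Its two
classical upper bounds are the Lov\'{a}sz $\theta$-function \cite{Lovasz79} and the rank
bound of Haemers \cite{Haemers78,Haemers79}. The latter has a fractional refinement
\cite{Blasiak13,BukhC19}.

Strongly regular graphs have been the main test cases for these bounds. Lov\'{a}sz
\cite{Lovasz79} found the capacities of the pentagon, the Paley graphs and the Petersen
graph. Haemers \cite{Haemers79} showed that the complement of the Schl\"{a}fli graph,
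which has $\alpha = 6$ and $\theta = 9$, has capacity at most~7. Sason \cite{Sason23}
expressed $\theta$ in closed form for all strongly regular graphs, and deduced the
capacity of many graphs with $\alpha = \theta$, among them four affine polar graphs. He
later treated the self-complementary strongly regular graphs, for which
$\Theta = \theta$ \cite{Sason24}. For the binary symplectic graphs, the rank bound gives
$\Theta = \alpha$ \cite{Peeters96}. To our knowledge, in every exact evaluation so far,
the capacity of a strongly regular graph has been equal to $\alpha$ or to $\theta$.

This paper studies graphs from finite geometry whose independence number misses the rank
bound for an arithmetic reason: a discriminant has the wrong sign, or one dimension does
not divide another. We show that long codes can overcome such an obstruction completely.
The results are the following.
\begin{enumerate}[(1)]
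\item
For the non-orthogonality graph on the nondegenerate $t$-dimensional subspaces of one
isometry type in a $d$-dimensional classical space, the capacity is exactly $d/t$ if the
characteristic does not divide the reduced denominator of $d/t$, and $d/t$ exceeds an
explicit threshold (Theorem~\ref{thm: main}).
\item
For every $d \geq 25$, a classical strongly regular graph over $\F_3$ has $\alpha = d-1$
and $\Theta = d < \theta$ (Corollary~\ref{cor: ternary}).
\item
Every sufficiently large fraction with a given denominator is the capacity of a
vertex-transitive graph (Corollary~\ref{cor: rational}).
\item
For the graphs in Items~(1) and~(2), the chromatic number of the $k$-fold strong power is
determined up to a factor that is linear in $k$ (Corollary~\ref{cor: chromatic}).
\item
The affine polar graphs $\VO^{\pm}(2e,2)$ have capacity $2e+2-O(1/\log e)$, and a similar
estimate holds for the binary polar graphs (Proposition~\ref{prop: binary}).
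\item
The capacity of the 5-regular Clebsch graph exceeds~5, and that of the complement of the
Schl\"{a}fli graph exceeds~6 (Theorem~\ref{thm: Schlafli}).
\end{enumerate}

Section~\ref{sec: preliminaries} fixes the notation and lists the known facts that are
used. Section~\ref{sec: results} states the results and relates them to earlier work.
All proofs are in Section~\ref{sec: proofs}.

\section{Preliminaries}
\label{sec: preliminaries}

Graphs are finite and simple, $\naturals = \{1,2,\ldots\}$, and
$[n] = \{1, \ldots, n\}$. Two vertices are {\em separated} if they are distinct and
non-adjacent. Two sets of vertices are separated if every vertex of one is separated from
every vertex of the other. In a {\em strong product}
$\Gr{G}_1 \boxtimes \ldots \boxtimes \Gr{G}_k$, whose vertices we call {\em words}, two
words are separated if and only if they are separated in some coordinate. The Shannon
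capacity is
\begin{equation}
\Theta(\Gr{G}) = \sup_{k \in \naturals} \alpha(\Gr{G}^{\boxtimes k})^{1/k}.
\end{equation}
It does not increase on passing to an induced subgraph. We write $\Gr{G}+\Gr{H}$ for a
disjoint union, $\CGr{G}$ for the complement, and $\chi(\Gr{G})$ for the chromatic number.
We use four known results.
\begin{enumerate}[(a)]
\item For all graphs $\Gr{G}$ and $\Gr{H}$ \cite{Shannon56},
\begin{equation}
\label{eq: Shannon}
\Theta(\Gr{G}+\Gr{H}) \geq \Theta(\Gr{G}) + \Theta(\Gr{H}).
\end{equation}
\item Let $M$ be a matrix over a field, indexed by the vertices of $\Gr{G}$, with ones on
the diagonal and zeros at all separated pairs. Then \cite{Haemers78},
\begin{equation}
\label{eq: Haemers}
\Theta(\Gr{G}) \leq \operatorname{rank} M.
\end{equation}
\item If $\Gr{H}$ is strongly regular, with valency $\Delta$ and smallest eigenvalue
$\lambda_{\min}$, then \cite[Proposition~1]{Sason23}
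\begin{equation}
\label{eq: Sason}
\theta(\CGr{H}) = 1 - \frac{\Delta}{\lambda_{\min}}.
\end{equation}
\item A vertex-transitive graph $\Gr{H}$ on $v$ vertices has fractional chromatic number
$v/\alpha(\Gr{H})$, so by \cite{Lovasz75}
\begin{equation}
\label{eq: covering}
\frac{v}{\alpha(\Gr{H})} \leq \chi(\Gr{H})
\leq \bigl(1+\ln \alpha(\Gr{H})\bigr) \, \frac{v}{\alpha(\Gr{H})}.
\end{equation}
\end{enumerate}

A {\em classical space} is a finite-dimensional vector space over a finite field of
characteristic $p$, with a nondegenerate form $\langle \cdot, \cdot \rangle$ of one of
three kinds: symmetric bilinear with $p$ odd (an {\em orthogonal} space), Hermitian (a
{\em unitary} space), or alternating (a {\em symplectic} space). We write $\cong$ for
isometry, $\oplus$ for an orthogonal direct sum, and $T^m$ for the orthogonal direct sum
of $m$ copies of $T$. The following facts are standard \cite{Taylor92}.
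\begin{itemize}
\item Over a given field, a unitary or symplectic space is determined up to isometry by
its dimension. Unitary spaces exist in every dimension, and symplectic spaces in every
even dimension.
\item An orthogonal space is determined by its dimension and its {\em discriminant}, which
is the determinant of a Gram matrix modulo squares. Both discriminants occur in every
positive dimension.
\item Every isometry between two subspaces extends to an isometry of the whole space
(Witt's theorem).
\end{itemize}

\begin{definition}
\label{def: graph}
Let $V$ and $T$ be classical spaces of the same kind over the same field, with
$\dim V > \dim T \geq 1$. The vertices of the graph $\Gr{G}(V,T)$ are the subspaces of $V$
that are isometric to $T$. Two distinct vertices are adjacent if they are not orthogonal.
\end{definition}

By Witt's theorem, $\Gr{G}(V,T)$ is vertex-transitive. No vertex is orthogonal to itself,
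so two vertices are separated if and only if they are orthogonal.

\begin{definition}
\label{def: binary}
Let $e \geq 2$, and let $Q$ be a quadratic form on $\F_2^{2e}$ whose associated alternating
form $B(x,y) = Q(x+y)+Q(x)+Q(y)$ is nondegenerate. For $c \in \F_2$, the vertices of
$\Gr{P}_c(Q)$ are the nonzero vectors $x$ with $Q(x) = c$, and distinct $x,y$ are adjacent
if $B(x,y)=0$. The {\em affine polar graph} $\VO(Q)$ has vertex set $\F_2^{2e}$, and
distinct $x,y$ are adjacent if $Q(x+y)=0$.
\end{definition}

Up to equivalence, $Q$ is either hyperbolic or elliptic, and $\VO(Q)$ is accordingly
denoted by $\VO^{+}(2e,2)$ or $\VO^{-}(2e,2)$. The graph $\Gr{P}_0(Q)$ is the {\em polar
graph} of $Q$. For $e \geq 3$, all the graphs in Definition~\ref{def: binary} are strongly
regular. The graph $\VO^{-}(4,2)$ is the Clebsch graph $\mathsf{srg}(16,5,0,2)$. The polar
graph of the elliptic form on $\F_2^6$ is the complement of the Schl\"{a}fli graph, with
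parameters $\mathsf{srg}(27,10,1,5)$. See \cite[Chapters~2, 3 and~10]{BrouwerM22}.

\section{Theorems, Discussions and Examples}
\label{sec: results}

\subsection{An exact formula for the capacity}
\label{subsec: exact}

Let $\rho = \dim V / \dim T$. An independent set in $\Gr{G}(V,T)$ is a family of mutually
orthogonal copies of $T$ in $V$. Its size is therefore less than $\rho$, unless $\rho$ is
an integer and $V \cong T^{\rho}$. Our main result gives conditions under which the
capacity reaches $\rho$ nevertheless.

\begin{theorem}
\label{thm: main}
Let $\Gr{G} = \Gr{G}(V,T)$ be as in Definition~\ref{def: graph}, over a field of
characteristic $p$. Let $\rho = \dim V/\dim T$, and let $s$ be the denominator of $\rho$
in lowest terms.
\begin{enumerate}[(a)]
\item If $p \nmid s$ and $\rho \geq 8s \, p^{2ps}$, then
\begin{equation}
\label{eq: main}
\tfrac12 \, \rho^k \leq \alpha(\Gr{G}^{\boxtimes k}) \leq \rho^k
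\qquad \text{for all } k \in \naturals,
\end{equation}
and consequently $\Theta(\Gr{G}) = \rho$.
\item If $p$ is odd and $\rho$ is an integer, then the conclusions of Item~(a) hold for all
$\rho \geq 25$.
\item For all $p$ and $s$, if $\ell \in \naturals$ and $\rho \geq (2s)^{\ell}+1$, then
$\rho - 2/\ell \leq \Theta(\Gr{G}) \leq \rho$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{proof: main}.
\end{IEEEproof}

\begin{remark}
The upper bound in \eqref{eq: main} is an instance of the fractional Haemers bound
\cite{Blasiak13,BukhC19}. The new part is the matching lower bound. Its proof writes
$V = V' \oplus V''$, where $V'$ carries the arithmetic obstruction and $V''$ is a sum of
copies of $T$. The graph on $V''$ already meets the rank bound, but it does so in many
overlapping ways. A suitable list of these ways yields a code that meets the rank bound
in the strong product of the graphs on $V'$ and $V''$. If $V''$ is the larger part, then
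a typical word has enough letters from $V''$ to serve all its letters from $V'$.
\end{remark}

\begin{remark}
Two ingredients of the proof have precedents. The lists just mentioned are modular
versions of the Kochen--Specker configurations of quantum mechanics, and Item~(b) uses
the configuration of Cabello, Estebaranz and Garc\'{\i}a-Alcaine \cite{Cabello96}. Such
configurations entered zero-error information theory through entanglement-assisted coding
\cite{Cubitt10}. The way in which we use them is close to the quantum perfect matchings of
\cite{Cui25}, and to the use of auxiliary channels in \cite{Acin17}. Here the auxiliary
channel lies inside $\Gr{G}$, over the same field, and it costs no rate. The passage from a
code in a product to a code in a disjoint union (Lemma~\ref{lem: union}) follows Alon
\cite{Alon98}; see also \cite[Section~7]{LaviS26}.
\end{remark}

\begin{corollary}
\label{cor: rational}
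For every $s \in \naturals$ and every sufficiently large $a \in \naturals$, there is a
vertex-transitive graph $\Gr{G}$ with $\Theta(\Gr{G}) = a/s$. If $s \nmid a$, then
$\alpha(\Gr{G}^{\boxtimes k}) < \Theta(\Gr{G})^k$ for all $k \in \naturals$.
\end{corollary}
\begin{IEEEproof}
See Section~\ref{proof: rational}.
\end{IEEEproof}

\begin{remark}
Lavi and Sason \cite[Section~8]{LaviS26} asked about non-integer rational capacities. Chen
{\em et al.} \cite[Section~13]{Chen26} observed that they occur for disjoint unions; the
union of the Petersen graph and its complement has capacity $13/2$. We know of no earlier
vertex-transitive example.
\end{remark}

\subsection{Strongly regular graphs over $\F_3$, and chromatic numbers of strong powers}
\label{subsec: ternary}

Equip $\F_3^d$ with the form
$\langle x,y \rangle = x_1 y_1 + \ldots + x_{d-1} y_{d-1} - x_d y_d$. Let $\Gr{N}_d$ be the
graph whose vertices are the pairs $\{x,-x\}$ with $\langle x,x \rangle = 1$, two distinct
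vertices being adjacent if they are not orthogonal.

\begin{corollary}
\label{cor: ternary}
For every $d \geq 25$, the graph $\Gr{N}_d$ is strongly regular, and
\begin{equation}
\label{eq: ternary}
\alpha(\Gr{N}_d) = d-1, \qquad \Theta(\Gr{N}_d) = d, \qquad
\theta(\Gr{N}_d) \geq \tfrac12 \bigl( 3^{\lfloor d/2 \rfloor - 1} + 1 \bigr) > d.
\end{equation}
\end{corollary}
\begin{IEEEproof}
See Section~\ref{proof: ternary}.
\end{IEEEproof}

\begin{example}
The complement of $\Gr{N}_{25}$ has valency $\tfrac12 \, 3^{11}(3^{12}+1)$ and smallest
eigenvalue $-3^{11}$. By \eqref{eq: Sason} and \eqref{eq: ternary}, the graph
$\Gr{N}_{25}$ has $\alpha = 24$, $\Theta = 25$, and $\theta = 265722$.
\end{example}

\begin{example}
Let $V$ be an orthogonal space over $\F_5$ with odd dimension $d \geq 25$ and non-square
discriminant, and let $T$ be spanned by a vector $x$ with $\langle x,x \rangle = 1$. Then
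$\Gr{G}(V,T)$ is also strongly regular \cite[Section~3.1]{BrouwerM22}. Its independence
number is $d-1$, and its capacity is $d$ by Item~(b) of Theorem~\ref{thm: main}.
\end{example}

For a graph $\Gr{G}$ on $v$ vertices, \cite[Proposition~4]{Sason23} gives
$\chi(\Gr{G}^{\boxtimes k}) \geq (v/\theta(\Gr{G}))^k$. For our graphs, the true growth
rate, and hence the Witsenhausen rate \cite{Witsenhausen76}, is given next.

\begin{corollary}
\label{cor: chromatic}
Let $\Gr{G}$ satisfy the assumptions of Item~(a) or Item~(b) of Theorem~\ref{thm: main},
and let $v$ be its order. Then, for all $k \in \naturals$,
\begin{equation}
\Bigl( \frac{v}{\rho} \Bigr)^k \leq \chi(\Gr{G}^{\boxtimes k})
\leq 2 \, (1 + k \ln \rho) \, \Bigl( \frac{v}{\rho} \Bigr)^k.
\end{equation}
\end{corollary}
\begin{IEEEproof}
See Section~\ref{proof: chromatic}.
\end{IEEEproof}

For $\Gr{N}_d$ with $d \geq 25$, the growth rate $v/d$ is strictly larger than
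$v/\theta(\Gr{N}_d)$, and strictly smaller than the fractional chromatic number $v/(d-1)$.

\subsection{Binary polar graphs, and the complement of the Schl\"{a}fli graph}
\label{subsec: binary}

The values $\Theta(\VO^{+}(4,2)) = 4$ and $\Theta(\VO^{+}(6,2)) = 8$ appear in
\cite{Sason23}. The next result shows that, as the dimension grows, the capacity of the
binary graphs approaches the rank bound for both types of forms.

\begin{proposition}
\label{prop: binary}
Let $e \geq 3$, let $Q$ be as in Definition~\ref{def: binary}, let $c \in \F_2$, and let
$\ell = \lfloor \log_4 (2e-2) \rfloor$. Then,
\begin{align}
\label{eq: polar}
2e+1 - \frac{6}{\ell} &\leq \Theta\bigl(\Gr{P}_c(Q)\bigr) \leq 2e+1, \\
\label{eq: affine}
2e+2 - \frac{6}{\ell} &\leq \Theta\bigl(\VO(Q)\bigr) \leq 2e+2.
\end{align}
For each $e \geq 3$, at least one of the two graphs $\VO^{\pm}(2e,2)$ has independence
number at most $2e+1$.
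\end{proposition}
\begin{IEEEproof}
See Section~\ref{proof: binary}.
\end{IEEEproof}

Proposition~\ref{prop: binary} gives no improvement in small dimensions. In particular, it
leaves untouched the bounds $6 \leq \Theta \leq 7$ of \cite{Haemers79} for the complement
of the Schl\"{a}fli graph, which are recalled in \cite{Sason23}. We know of no earlier
improvement of either bound.

\begin{theorem}
\label{thm: Schlafli}
Let $\Gr{C} = \VO^{-}(4,2)$ be the Clebsch graph, and let $\Gr{S}$ be the Schl\"{a}fli
graph. Then $\alpha(\Gr{C}^{\boxtimes 4}) \geq 626$, and
\begin{equation}
\Theta(\Gr{C}) \geq \sqrt[4]{626} > 5 = \alpha(\Gr{C}), \qquad
\Theta(\CGr{S}) \geq 1 + \sqrt[4]{626} > 6 = \alpha(\CGr{S}).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{proof: Schlafli}.
\end{IEEEproof}

\begin{remark}
The code is explicit, and it can be checked by hand. Its second stage is the product
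construction that Itty {\em et al.} \cite{Itty26} used for odd cycles, which Gao
formulated in terms of {\em private pairs} (see \cite[Section~2.4]{Tandon26}). A private
pair consists of a codeword and another word that can replace it. The new point is that a
code of size 25 in $\Gr{C}^{\boxtimes 2}$, which is not a product code, has a private pair.
\end{remark}

\begin{remark}
Three questions are not settled here. The first is whether $\Theta(\Gr{G}(V,T)) = \rho$
for large $\rho$ when $p$ divides $s$. The second is whether the upper bounds in
\eqref{eq: polar} and \eqref{eq: affine} are attained for all large $e$. In both cases the
obstruction lives modulo a multiple of the characteristic, where Lemma~\ref{lem: bases}
does not apply. The third is the exact value of $\Theta(\CGr{S})$, which now lies between
$6.0019$ and $7$.
\end{remark}

\section{Proofs}
\label{sec: proofs}

\subsection{Proofs for Section~\ref{subsec: exact}}

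\subsubsection{Four lemmas}

The first lemma turns a code in a strong product into a code in a disjoint union.

\begin{lemma}
\label{lem: union}
Let $0 < x \leq y$ be real numbers. If $\alpha(\Gr{G}_2) \geq y$ and
$\alpha(\Gr{G}_1 \boxtimes \Gr{G}_2) \geq xy$, then
$\alpha\bigl((\Gr{G}_1+\Gr{G}_2)^{\boxtimes k}\bigr) \geq \tfrac12 (x+y)^k$ for all
$k \in \naturals$.
\end{lemma}
\begin{IEEEproof}
The graph $(\Gr{G}_1+\Gr{G}_2)^{\boxtimes k}$ is the disjoint union, over
$0 \leq j \leq k$, of $\binom{k}{j}$ copies of
$\Gr{G}_1^{\boxtimes j} \boxtimes \Gr{G}_2^{\boxtimes (k-j)}$. For $j \leq k/2$, such a copy
is isomorphic to
$(\Gr{G}_1 \boxtimes \Gr{G}_2)^{\boxtimes j} \boxtimes \Gr{G}_2^{\boxtimes (k-2j)}$, so its
independence number is at least $(xy)^j y^{k-2j} = x^j y^{k-j}$. Since $x \leq y$, we have
$x^j y^{k-j} \geq x^{k-j} y^j$ for these $j$. The terms with $j \leq k/2$ therefore make up
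at least half of $\sum_j \binom{k}{j} x^j y^{k-j} = (x+y)^k$.
\end{IEEEproof}

The second lemma supplies the Kochen--Specker configurations. Orthonormality in $\F_p^w$
refers to the dot product $u \cdot u' = \sum_i u_i u'_i$. A {\em balanced list modulo $r$}
is a list $\mathcal{B}_1, \ldots, \mathcal{B}_n$ of orthonormal bases of $\F_p^w$, with
repetitions allowed, such that
\begin{equation}
\label{eq: balanced}
n \equiv 1 \pmod r, \qquad
\bigl| \{ i \in [n] : u \in \mathcal{B}_i \} \bigr| \equiv 0 \pmod r
\quad \text{for all } u \in \F_p^w.
\end{equation}

\begin{lemma}
\label{lem: bases}
Let $p$ be a prime.
\begin{enumerate}[(a)]
\item If $p \nmid r$, there is a balanced list modulo $r$ with $w = pr$ and
$n \leq r p^{w}$.
\item If $p$ is odd, there is a balanced list modulo 2 with $w = 8$ and $n = 9$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Let $e_1, \ldots, e_w$ be the standard basis, and let $\one$ be the all-ones vector.
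Since $p \mid w$, we have $\one \cdot \one = 0$. Let
\begin{equation}
\mathcal{U} = \bigl\{ (a,c) \in \F_p^w \times \F_p : \;
a \cdot \one = 0, \;\; a \cdot a = 2c \bigr\}.
\end{equation}
If $p$ is odd, then $|\mathcal{U}| = p^{w-1}$. If $p=2$, the first equation implies the
second, so $|\mathcal{U}| = 2^w$. In both cases $|\mathcal{U}|$ is coprime to $r$. For
$(a,c) \in \mathcal{U}$ and $j \in [w]$, let
\begin{equation}
\label{eq: Eichler}
b_j(a,c) = e_j + a - (a_j + c) \, \one.
\end{equation}
(For odd $p$, this is the image of $e_j$ under an Eichler transformation.) Then
$b_j(a,c) \cdot \one = 1$, and
\begin{equation}
b_i(a,c) \cdot b_j(a,c)
= \delta_{ij} + a_i + a_j + a \cdot a - (a_i + c) - (a_j + c) = \delta_{ij}.
\end{equation}
Each element of $\mathcal{U}$ thus gives an orthonormal basis that is contained in
$\Omega = \{ u : u \cdot u = u \cdot \one = 1 \}$.

Fix $u \in \Omega$ and $j \in [w]$. With $\lambda = a_j + c$, the equation $b_j(a,c) = u$
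becomes
\begin{equation}
\label{eq: solutions}
a = u - e_j + \lambda \one, \qquad c = 1 - u_j.
\end{equation}
Conversely, for every $\lambda \in \F_p$, the pair in \eqref{eq: solutions} satisfies
$a_j + c = \lambda$, $a \cdot \one = 0$, and
$a \cdot a = (u-e_j) \cdot (u-e_j) = 2 - 2u_j = 2c$. Hence $b_j(a,c) = u$ has exactly $p$
solutions in $\mathcal{U}$. Summing over $j$, every $u \in \Omega$ lies in exactly $pw$ of
the $|\mathcal{U}|$ bases, and $r$ divides $pw$. Finally, repeat the list $h$ times, where
$h \in [r]$ satisfies $h \, |\mathcal{U}| \equiv 1 \pmod r$.

(b) Each row below is an orthogonal basis of integer vectors, where $\bar{1}$ stands for
$-1$. Each of the 18 vectors occurs in exactly two rows \cite{Cabello96}.
\begin{equation*}
\begin{array}{cccc}
0001 & 0010 & 1100 & 1\bar{1}00 \\
0001 & 0100 & 1010 & 10\bar{1}0 \\
1\bar{1}1\bar{1} & 1\bar{1}\bar{1}1 & 1100 & 0011 \\
1\bar{1}1\bar{1} & 1111 & 10\bar{1}0 & 010\bar{1} \\
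0010 & 0100 & 1001 & 100\bar{1} \\
1\bar{1}\bar{1}1 & 1111 & 100\bar{1} & 01\bar{1}0 \\
11\bar{1}1 & 111\bar{1} & 1\bar{1}00 & 0011 \\
11\bar{1}1 & \bar{1}111 & 1010 & 010\bar{1} \\
111\bar{1} & \bar{1}111 & 1001 & 01\bar{1}0
\end{array}
\end{equation*}
Each of these vectors $z$ has $z \cdot z \in \{1,2,4\}$, which is nonzero in $\F_p$. Every
element of $\F_p$ is a sum of two squares, so we can fix $\beta_z, \gamma_z \in \F_p$ with
$(\beta_z^2 + \gamma_z^2) \, (z \cdot z) = 1$. Replace both occurrences of $z$ by the two
vectors $(\beta_z z, \gamma_z z)$ and $(-\gamma_z z, \beta_z z)$ of $\F_p^8$. The rows become
nine orthonormal bases, and every vector lies in an even number of them.
\end{IEEEproof}

The third lemma spreads the arithmetic obstruction over many identical blocks.

\begin{lemma}
\label{lem: blocks}
Let $V, T, \rho, s$ be as in Theorem~\ref{thm: main}, and let
$\sigma = \rho + 1 - \lceil \rho \rceil \in (0,1]$. Let $r = 2s$; if the spaces are unitary
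or symplectic, then $r=s$ is also allowed. There is a classical space $V_0$ such that
\begin{equation}
\label{eq: blocks}
V_0^{\, r} \cong T^{\, r \sigma}, \qquad
V \cong V_0^{\, n} \oplus T^{\, \rho - n \sigma}
\end{equation}
for every $n \in \naturals$ with $n \equiv 1 \pmod r$ and $n \leq \rho$. The exponents in
\eqref{eq: blocks} are nonnegative integers.
\end{lemma}
\begin{IEEEproof}
The number $\rho - \sigma$ is a nonnegative integer, and
$\sigma \dim T = \dim V - (\rho-\sigma) \dim T$ is a positive integer, which is even in the
symplectic case. By the classification of classical spaces, there is a space $V_0$ of
dimension $\sigma \dim T$ with $V \cong V_0 \oplus T^{\rho - \sigma}$.

Since $s\sigma$ is an integer, $T^{r\sigma}$ is defined, and it has the same dimension as
$V_0^r$. In the orthogonal case, $r$ and $r\sigma$ are even, so both spaces have square
discriminant. Hence $V_0^r \cong T^{r\sigma}$ in all cases, and so
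$V_0^{n-1} \cong T^{(n-1)\sigma}$. As $(n-1)\sigma \leq \rho - \sigma$, we may replace
$(n-1)\sigma$ summands of $T^{\rho-\sigma}$ by $V_0^{n-1}$.
\end{IEEEproof}

The last lemma is needed only for Item~(c) of Theorem~\ref{thm: main} and for
Proposition~\ref{prop: binary}. It uses a lattice packing of cubes in a torus, of the kind
introduced by Baumert {\em et al.} \cite{Baumert71}.

\begin{lemma}
\label{lem: packing}
Let $r \geq 2$, $\ell \geq 1$ and $0 \leq b < r$ be integers, let $n = r^{\ell} + b$, and
let $\sigma > 0$. Suppose that $\Gr{G}$ has an independent set $\mathcal{J}$ and, for every
$r$-subset $A$ of $\Z_n$, an independent set $\mathcal{I}_A$ of size $r\sigma$ that is
separated from $\mathcal{J}$. Suppose also that $\mathcal{I}_A$ and $\mathcal{I}_{A'}$ are
separated whenever $A \cap A' = \emptyset$. Then,
\begin{equation}
\Theta(\Gr{G}) \geq |\mathcal{J}| + \sigma \Bigl( n - \frac{2b}{\ell} \Bigr).
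\end{equation}
\end{lemma}
\begin{IEEEproof}
For $i \in \Z_n$, let $A(i) = \{i, i+1, \ldots, i+r-1\}$. Define
$L \colon \Z_n^{\ell} \to \Z_n$ by $L(z) = \sum_j r^{j-1} z_j$. Its kernel has $n^{\ell-1}$
elements. If $z \in \ker L$ and $y \in \{0, \ldots, r-1\}^{\ell}$, then $L(z+y)$ is the
integer with base-$r$ digits $y$, which is less than $n$. So $z+y$ determines $y$, and
hence $z$. This shows that the boxes $\prod_j A(z_j)$, with $z \in \ker L$, are pairwise
disjoint. Any two of them have disjoint sides in some coordinate.

Let $\Gr{H}$ be the subgraph induced by the union of the sets $\mathcal{I}_A$. It follows
that $\bigcup_{z \in \ker L} \prod_j \mathcal{I}_{A(z_j)}$ is an independent set of size
$n^{\ell-1} (r\sigma)^{\ell}$ in $\Gr{H}^{\boxtimes \ell}$. Using
$(1+x)^{-1/\ell} \geq 1 - x/\ell$ for $x \geq 0$, and $n \leq 2r^{\ell}$, we get
\begin{equation}
\Theta(\Gr{H}) \geq \sigma n \Bigl( 1 + \frac{b}{r^{\ell}} \Bigr)^{-1/\ell}
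\geq \sigma \Bigl( n - \frac{2b}{\ell} \Bigr).
\end{equation}
The claim follows by applying \eqref{eq: Shannon} to $\Gr{H}$ and the edgeless graph on
$\mathcal{J}$.
\end{IEEEproof}

\subsubsection{Proof of Theorem~\ref{thm: main}}
\label{proof: main}

{\em The upper bound.} Equip $V^{\otimes k}$ with the product form. To a word
$(U_1, \ldots, U_k)$, associate the subspace $U_1 \otimes \ldots \otimes U_k$, which is
nondegenerate of dimension $(\dim T)^k$. Separated words give orthogonal subspaces. A sum
of mutually orthogonal nondegenerate subspaces is direct. Hence
$\alpha(\Gr{G}^{\boxtimes k}) \, (\dim T)^k \leq (\dim V)^k$. This gives the upper bounds in
all three items.

{\em The lower bound in Items~(a) and~(b).} Let $r = 2s$ if $p$ is odd. Let $r = s$ if
$p=2$, in which case the spaces are unitary or symplectic. Then $p \nmid r$. Let
$\mathcal{B}_1, \ldots, \mathcal{B}_n$ be the balanced list modulo $r$ in $\F_p^w$ from the
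corresponding item of Lemma~\ref{lem: bases}. In Item~(a), we have
\begin{equation}
\label{eq: threshold}
2(n+w) \leq 4r \, p^{pr} \leq 8s \, p^{2ps} \leq \rho.
\end{equation}
In Item~(b), we have $r=2$, $n=9$, $w=8$, and $\sigma = 1$. In both cases $n \leq \rho$, so
Lemma~\ref{lem: blocks} applies. Write $\rho - n\sigma = m_0 + m$, where $w \mid m$ and
$0 \leq m_0 < w$. Then,
\begin{equation}
V = V' \oplus V'', \qquad V' = V_1 \oplus \ldots \oplus V_n \oplus T^{m_0},
\qquad V'' = T^m,
\end{equation}
where each $V_i$ is isometric to $V_0$. Let $x = n\sigma + m_0$, so that $x + m = \rho$. We
have $x \leq m$. In Item~(a), this follows from $x < n+w$ and \eqref{eq: threshold}. In
Item~(b), $m_0 + m \geq 16$ gives $m \geq 16 \geq 9 + m_0 = x$.

Let $\Gr{G}_1$ and $\Gr{G}_2$ be the subgraphs of $\Gr{G}$ induced by the vertices
contained in $V'$ and in $V''$, respectively. Since $V'$ is orthogonal to $V''$, the graph
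$\Gr{G}_1 + \Gr{G}_2$ is an induced subgraph of $\Gr{G}$. Clearly
$\alpha(\Gr{G}_2) \geq m$. By Lemma~\ref{lem: union}, it remains to prove that
\begin{equation}
\label{eq: product}
\alpha(\Gr{G}_1 \boxtimes \Gr{G}_2) \geq xm.
\end{equation}

Write $V'' = W_1 \oplus \ldots \oplus W_{m/w}$, where each $W_j$ is a copy of $T^w$. For a
vector $u$ that occurs in the balanced list, and for $j \in [m/w]$, let
\begin{equation}
T_{j,u} = \{ (u_1 z, \ldots, u_w z) : z \in T \} \subseteq W_j.
\end{equation}
The coordinates of $u$ lie in the prime field. So, also in the unitary case,
\begin{equation}
\bigl\langle (u_1 z, \ldots, u_w z), \, (u'_1 z', \ldots, u'_w z') \bigr\rangle
= (u \cdot u') \, \langle z, z' \rangle.
\end{equation}
Hence $T_{j,u}$ is a vertex of $\Gr{G}_2$, and it is orthogonal to $T_{j',u'}$ if
$j \neq j'$ or $u \cdot u' = 0$.

Next, let $A_u = \{ i \in [n] : u \in \mathcal{B}_i \}$. By \eqref{eq: balanced}, $r$
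divides $|A_u|$. By \eqref{eq: blocks}, the subspace $\bigoplus_{i \in A_u} V_i$ is then an
orthogonal sum of $\sigma |A_u|$ copies of $T$. Let $\mathcal{I}_u$ be the set of these
copies, and define
\begin{equation}
\mathcal{C} = \bigl\{ (U, T_{j,u}) : \; u \in \mathcal{B}_1 \cup \ldots \cup \mathcal{B}_n,
\;\; U \in \mathcal{I}_u, \;\; j \in [m/w] \bigr\}.
\end{equation}
Consider the words that come from two distinct triples $(u,U,j)$ and $(u',U',j')$.
\begin{itemize}
\item If $j \neq j'$, then their second coordinates are orthogonal.
\item If $j=j'$ and $u=u'$, then $U$ and $U'$ are distinct members of $\mathcal{I}_u$, so
they are orthogonal.
\item If $u \neq u'$ and $A_u \cap A_{u'} = \emptyset$, then $U$ and $U'$ lie in sums of
disjoint sets of blocks $V_i$, so they are orthogonal.
\item If $u \neq u'$ and $A_u \cap A_{u'} \neq \emptyset$, then $u$ and $u'$ belong to a
common basis. So $u \cdot u' = 0$, and the second coordinates are orthogonal.
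\end{itemize}
Thus $\mathcal{C}$ is independent. Since $\sum_u |A_u| = nw$, its size is
$\sigma nw \cdot m/w = n\sigma m$.

Finally, add the $m_0 m$ words whose first coordinate is a summand of $T^{m_0}$ and whose
second coordinate is a summand of $T^m$. They are separated from each other. They are also
separated from $\mathcal{C}$, because $T^{m_0}$ is orthogonal to every $V_i$. This proves
\eqref{eq: product}, and hence \eqref{eq: main}.

{\em The lower bound in Item~(c).} Apply Lemma~\ref{lem: blocks} with $r=2s$ and
$n = r^{\ell}+1$, and index the $n$ copies of $V_0$ by $\Z_n$. For an $r$-subset $A$ of
$\Z_n$, split the sum of the copies indexed by $A$ into $r\sigma$ mutually orthogonal
copies of $T$, and let $\mathcal{I}_A$ consist of these. Let $\mathcal{J}$ consist of the
summands of $T^{\rho - n\sigma}$. Lemma~\ref{lem: packing}, with $b=1$, gives
$\Theta(\Gr{G}) \geq \rho - 2\sigma/\ell \geq \rho - 2/\ell$.

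\subsubsection{Proof of Corollary~\ref{cor: rational}}
\label{proof: rational}

Choose a prime $p \nmid s$, and let $V$ and $T$ be unitary spaces over $\F_{p^2}$ of
dimensions $a$ and $s$. The reduced denominator of $a/s$ divides $s$. Item~(a) of
Theorem~\ref{thm: main} therefore gives $\Theta(\Gr{G}(V,T)) = a/s$ for all
$a \geq 8s^2 p^{2ps}$. If $s \nmid a$, then $(a/s)^k$ is not an integer for any
$k \in \naturals$, so it is not an independence number.

\subsection{Proofs for Section~\ref{subsec: ternary}}

\subsubsection{Proof of Corollary~\ref{cor: ternary}}
\label{proof: ternary}

We have $\Gr{N}_d = \Gr{G}(V,T)$, where $V = \F_3^d$ has discriminant $-1$ and $T$ is
spanned by a vector $x$ with $\langle x,x \rangle = 1$. The first $d-1$ standard basis
vectors give an independent set. An independent set of size $d$ would give an orthonormal
basis of $V$, which is impossible since $-1$ is not a square in $\F_3$. So
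$\alpha(\Gr{N}_d) = d-1$. Item~(b) of Theorem~\ref{thm: main} gives $\Theta(\Gr{N}_d) = d$.

Two distinct vertices have representatives $x,y$ with $\langle x,y \rangle \in \{0,1\}$. By
Witt's theorem, the automorphism group is therefore transitive on the adjacent pairs and
on the separated pairs. It is also transitive on the vertices, so $\Gr{N}_d$ is strongly
regular.

The complement of $\Gr{N}_d$ is the orthogonality graph on the nonsingular points of one
type, whose parameters are listed in \cite[Section~3.1]{BrouwerM22}. Let
$m = \lfloor d/2 \rfloor$. For a sign $\varepsilon = \pm 1$, its valency and its two other
eigenvalues are
\begin{align}
& \tfrac12 \, 3^{m-1} (3^{m-1} - \varepsilon), \quad \varepsilon \, 3^{m-1}, \quad
-\varepsilon \, 3^{m-2} && \text{if } d = 2m, \\
& \tfrac12 \, 3^{m-1} (3^{m} - \varepsilon), \quad 3^{m-1}, \quad -3^{m-1}
&& \text{if } d = 2m+1.
\end{align}
In both cases, \eqref{eq: Sason} gives $\theta(\Gr{N}_d) \geq 1 + \tfrac12 (3^{m-1}-1)$.
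This exceeds $2m+1$ for $m \geq 12$.

\subsubsection{Proof of Corollary~\ref{cor: chromatic}}
\label{proof: chromatic}

The graph $\Gr{G}^{\boxtimes k}$ is vertex-transitive of order $v^k$. Apply
\eqref{eq: covering} to it, and bound its independence number on both sides by
\eqref{eq: main}.

\subsection{Proofs for Section~\ref{subsec: binary}}

\subsubsection{Proof of Proposition~\ref{prop: binary}}
\label{proof: binary}

For $\Gr{P}_c(Q)$, apply \eqref{eq: Haemers} to the matrix with entries $1 + B(x,y)$, whose
rank is at most $2e+1$. For $\VO(Q)$, use the entries
$1 + Q(x+y) = (1+Q(x)) + Q(y) + B(x,y)$, which give rank at most $2e+2$. This proves the
upper bounds.

Call a set of $2e+1$ vectors a {\em frame} if $B(f,f') = 1$ for any two distinct members.
Frames exist: the symplectic space $(\F_2^{2e}, B)$ is isometric to the even-weight
subspace of $\F_2^{2e+1}$ with the dot product, where the vectors of weight $2e$ form a
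frame. Call a vector $f$ {\em good} if $Q(f) = c$, and {\em bad} otherwise.

Let $f_1, \ldots, f_4$ be members of a frame with a common value $\gamma$ of $Q$, and let
$g_i = \sum_{j \in [4] \setminus \{i\}} f_j$. Then, in $\F_2$,
\begin{equation}
\label{eq: exchange}
Q(g_i) = 3\gamma + 3 = \gamma + 1, \qquad B(g_i, g_j) = 7 = 1 \;\; (i \neq j), \qquad
B(g_i, f) = 3 = 1
\end{equation}
for every other member $f$ of the frame. Replacing $f_1, \ldots, f_4$ by $g_1, \ldots, g_4$
thus gives a frame in which four good vectors have become bad, or vice versa.

Let $b \in \{0,1,2,3\}$ be the number of bad vectors in some frame, reduced modulo~4. Let
$n = 4^{\ell} + b$, so that $n \leq 2e+1$. By repeated replacements, we obtain a frame with
exactly $n$ bad vectors, which we index by $\Z_n$. Let $\mathcal{J}$ be the set of its
$2e+1-n$ good vectors. For a 4-subset $A$ of $\Z_n$, let $\mathcal{I}_A$ consist of the four
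sums of three distinct bad vectors with indices in $A$. By \eqref{eq: exchange},
$\mathcal{I}_A$ is an independent set in $\Gr{P}_c(Q)$ that is separated from
$\mathcal{J}$. If $A \cap A' = \emptyset$, then $B(g,g') = 9 = 1$ for all
$g \in \mathcal{I}_A$ and $g' \in \mathcal{I}_{A'}$. Lemma~\ref{lem: packing}, with $r=4$
and $\sigma = 1$, gives the lower bound in \eqref{eq: polar}.

The vertices of $\VO(Q)$ that are separated from $0$ are those with $Q(x) = 1$. Any two of
them satisfy $Q(x+y) = B(x,y)$, so they induce $\Gr{P}_1(Q)$. The lower bound in
\eqref{eq: affine} now follows from \eqref{eq: Shannon} and \eqref{eq: polar}.

Since $\VO(Q)$ is vertex-transitive, we also have
$\alpha(\VO(Q)) = 1 + \alpha(\Gr{P}_1(Q))$. If this equals $2e+2$, then there is a frame on
which $Q=1$. Any $2e$ of its members form a basis, because their Gram matrix is its own
inverse over $\F_2$. The values of $Q$ and $B$ on this basis determine $Q$ up to
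equivalence. Hence $\alpha(\VO(Q)) = 2e+2$ for at most one of the two types.

\subsubsection{Proof of Theorem~\ref{thm: Schlafli}}
\label{proof: Schlafli}

We use Shannon's code for the pentagon \cite{Shannon56} in the following form.

\begin{lemma}
\label{lem: pentagon}
Let $\mathcal{A}_i$, for $i \in \Z_5$, be independent sets in a graph $\Gr{H}$ such that
$\mathcal{A}_i$ is separated from $\mathcal{A}_{i+1}$ for all $i$. Then
$\bigcup_i \mathcal{A}_i \times \mathcal{A}_{2i}$ is an independent set of size
$\sum_i |\mathcal{A}_i| \, |\mathcal{A}_{2i}|$ in $\Gr{H}^{\boxtimes 2}$.
\end{lemma}
\begin{IEEEproof}
Each of the five products is independent. For distinct $i,j \in \Z_5$, either
$i-j = \pm 1$ or $2i - 2j = \pm 1$. So the two products are separated in the first or in
the second coordinate.
\end{IEEEproof}

Realize $\Gr{C}$ on the even-weight vectors of $\F_2^5$, where $Q$ is half the weight
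modulo~2. Two vectors are then adjacent if and only if their Hamming distance is~4. Write
$0$ for the zero vector, $i \in [5]$ for the vector of weight~4 that vanishes in
position~$i$, and $ij$ for the vector with support $\{i,j\}$. The edges join $0$ to each
$i$, join $i$ to each $ij$, and join $ij$ to $i'j'$ when the two pairs are disjoint. There
are no other edges.

{\em First stage.} The sets
\begin{equation}
\mathcal{A}_0 = \{0\}, \quad \mathcal{A}_1 = \{12, 15, 25\}, \quad
\mathcal{A}_2 = \{3, 4\}, \quad \mathcal{A}_3 = \{1, 2\}, \quad
\mathcal{A}_4 = \{34, 35, 45\}
\end{equation}
satisfy the assumptions of Lemma~\ref{lem: pentagon} in $\Gr{C}$. Hence
\begin{equation}
\mathcal{D}_0 = (\mathcal{A}_1 \times \mathcal{A}_2) \cup (\mathcal{A}_2 \times \mathcal{A}_4)
\cup (\mathcal{A}_3 \times \mathcal{A}_1) \cup (\mathcal{A}_4 \times \mathcal{A}_3)
\end{equation}
is an independent set of 24 words in $\Gr{C}^{\boxtimes 2}$, and it is separated from the
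word $(0,0)$. Every word of $\mathcal{D}_0$ has a coordinate in
$\mathcal{A}_2 \cup \mathcal{A}_3 = \{1,2,3,4\}$, so $\mathcal{D}_0$ is also separated from
$(5,5)$.

{\em Second stage.} The set $\mathcal{X} = (\mathcal{A}_3 \cup \mathcal{A}_4)^2$ is an
independent set of 25 words in $\Gr{C}^{\boxtimes 2}$. Let
\begin{equation}
\mathcal{D}_1 = \{(0,0)\}, \quad
\mathcal{D}_2 = \mathcal{X} \setminus \mathcal{A}_3^2, \quad
\mathcal{D}_3 = \mathcal{A}_3^2, \quad
\mathcal{D}_4 = \{(5,5)\}.
\end{equation}
We have seen that $\mathcal{D}_0$ is separated from $\mathcal{D}_1$ and from
$\mathcal{D}_4$. The other three consecutive pairs are separated as well:
\begin{itemize}
\item every word of $\mathcal{D}_2$ has a coordinate in $\mathcal{A}_4$, which is separated
from the vertex $0$;
\item $\mathcal{D}_2$ and $\mathcal{D}_3$ are disjoint subsets of the independent set
$\mathcal{X}$;
\item $\mathcal{A}_3$ is separated from the vertex $5$.
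\end{itemize}
The sets $\mathcal{D}_0, \ldots, \mathcal{D}_4$ have sizes $24, 1, 21, 4, 1$.
Lemma~\ref{lem: pentagon}, applied to $\Gr{H} = \Gr{C}^{\boxtimes 2}$, gives
\begin{equation}
\alpha(\Gr{C}^{\boxtimes 4}) \geq
24 \cdot 24 + 1 \cdot 21 + 21 \cdot 1 + 4 \cdot 1 + 1 \cdot 4 = 626.
\end{equation}

Finally, $\CGr{S}$ is the polar graph of the elliptic form $xy + Q(z)$, where
$x,y \in \F_2$ and $z$ is a vertex of $\Gr{C}$. The vertices separated from $(1,0,0)$ are
the 16 vectors $(Q(z), 1, z)$. On two of them, the alternating form takes the value
$Q(z) + Q(z') + B(z,z') = Q(z+z')$, so they induce a copy of $\Gr{C}$. By
\eqref{eq: Shannon}, $\Theta(\CGr{S}) \geq 1 + \Theta(\Gr{C}) \geq 1 + \sqrt[4]{626}$.

\end{document}
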